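# One-Against-All Without Random Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted one-against-all reduces multi-label classification with $n$ labels, $k$ of them correct, to binary classification with error efficiency about $n/k$. The bound depends on breaking ties at random: a fixed order of the labels gives $n-k$. We give a deterministic linear-time rule with efficiency $k+5n/\sqrt k$. It is a *shortlist* reduction: it has one weight for correct labels and one for incorrect labels, and it gives full weight to the incorrect labels that an adversary can cheaply make win. Among such reductions it is optimal up to a constant for $k\le n^{2/3}$, and no $k\le n/2$ allows efficiency below order $(n^2/\log n)^{1/3}$.

For integer vote counts we prove a square law. Under every deterministic approximate plurality rule, there is a tally at which adding or deleting $\gamma$ votes can elect any of $\Omega(\min\{n,\gamma^2/\log\gamma\})$ labels. For each $\gamma$ there is a rule that never allows more than $\gamma^2n^{o(1)}$. The same bounds govern how many parts of a bounded partition of $\mathbb Z^n$ an $\ell_1$ ball must meet.

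## Introduction

In multi-label classification an example has a set of correct labels, and the goal is to predict one of them. The one-against-all reduction asks a binary classifier about each of the $n$ labels and predicts a label that received the answer "yes." When $k>1$ labels are correct, even a perfect classifier leaves a tie.

Beygelzimer, Langford, and Zadrozny (2005) break this tie at random and weight false negatives differently from false positives. A binary error rate $\epsilon$ then gives a multi-label error rate of about $\frac{n}{k+1}\epsilon$. The randomness is essential to their argument, since it lets a false positive win only with probability $1/(k+1)$. If we always predict the first "yes," the adversary puts the correct labels last and every false positive wins.

We ask whether a deterministic rule, known to the adversary, can still benefit from having many correct labels. The key quantity is the number of labels that a few mistakes can elect. If this number is small, the reduction can afford to train harder on all of them. We prove three results about it.

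1. **False positives alone.** A simple rule lets $a\le k$ false positives elect at most $6an/k$ incorrect labels. For $k\le n/2$, no rule does better by more than a constant. This gives efficiency $k+5n/\sqrt k$ (Theorems 1 and 2).
2. **The two kinds of mistakes multiply.** Against every rule, over a wide range of parameters, $a$ false positives together with $b$ false negatives can elect $\Omega\big(\frac{ab}{\log n}\cdot\frac nk\big)$ incorrect labels. So shortlist reductions cannot go below about $n^{2/3}$ for any $k\le n/2$ (Theorem 3). Random tie-breaking has efficiency about 2 at $k=n/2$.
3. **A square law.** When labels receive integer vote counts, the best approximate plurality rule lets $\gamma=n^\alpha$ changes elect $n^{2\alpha+o(1)}$ labels, for every fixed $0<\alpha\le1/2$ (Theorems 4 and 5).

The upper bound in the square law is the main construction of the paper. It is false for real-valued scores, where an arbitrarily small change can elect all $n$ labels. It also fails for the rule that rounds each count and takes the largest, since the adversary can put every count next to a rounding threshold. We round integer vectors so that which coordinates lie near a threshold depends only on a short sketch of the vector. The adversary then has too few choices to create many ties.

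The closest geometric work is on secluded partitions (Vander Woude *et al.* 2022; 2023) and fault-tolerant rounding (Dunkelman *et al.* 2020). It concerns $\mathbb R^n$, where every bounded partition has arbitrarily small balls meeting $n+1$ parts. Dranishnikov and Sapir (2011) study a related covering parameter of $\mathbb Z^n$ in the $\ell_1$ metric. In query complexity, Goldwasser *et al.* (2021) show that finding a canonical 1 in a string with at least $n/2$ ones takes $\Omega(\sqrt n)$ queries. There any change of output is a failure, whereas we allow a change to another correct label.

Our proofs borrow several tools. The first rule is related to the cycle lemma (Dvoretzky & Motzkin 1947). The lower bounds combine a fixed point with concentration of measure, as in the purification of Lipschitz games (Azrieli & Shmaya 2013), and one of them uses the coupling method of Marton (1986). The sketch is a random projection (Johnson & Lindenstrauss 1984).

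We begin with definitions, then treat false positives, false negatives, and votes in turn. We end with two consequences of the voting rule and a discussion of what remains open.

## Basic Notions

Write $[n]=\{1,\dots,n\}$. A multi-label problem is a distribution $D$ over pairs $(x,Y)$ with $\emptyset\ne Y\subseteq[n]$. A binary classifier $h$ on $X\times[n]$ defines the set of "yes" answers
$$T_h(x)=\{y:h(\langle x,y\rangle)=1\}.$$

A *decoder* is a function $f:2^{[n]}\to[n]$ with $f(T)\in T$ whenever $T\neq\emptyset$. We call $f(T)$ the *winner* of $T$. A *deterministic reduction* consists of a decoder and weights $w_Y(y)\ge0$. It is *sound* if, for all $Y$ and $T$,
$$f(T)\notin Y\quad\Longrightarrow\quad\sum_{y\in T\triangle Y}w_Y(y)\ge1 .$$
Its *cost* on $Y$ is $c(Y)=\sum_yw_Y(y)$. The *error efficiency* of a sound reduction at $k$ is the largest cost of a set of size $k$.

The reduction trains $h$ on the examples $(\langle x,y\rangle,I(y\in Y))$ with importances $w_Y(y)$. Costing (Zadrozny, Langford, & Abe 2003) removes the importances by sampling $(x,Y,y)$ in proportion to $D(x,Y)\,w_Y(y)$. If $h$ has error rate $\epsilon$ on the resulting binary distribution, soundness gives
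$$\Pr_D[f(T_h(x))\notin Y]\;\le\;E_D\sum_{y\in T_h(x)\triangle Y}w_Y(y)\;=\;\epsilon\,E_D[c(Y)].\tag{1}$$
Conversely, if (1) holds for all $h$ and all point masses $D$, then the reduction is sound.

**Shortlist Reductions** Weighted one-against-all uses one weight for correct labels and one for incorrect labels. This is not enough for a deterministic decoder. If $|T|=k+1$, a single false positive causes an error on $Y=T\setminus\{f(T)\}$, so every incorrect label would need weight 1.

We therefore add a third class of labels. Given $w_0,w_1\in[0,1]$, which may depend on $k=|Y|$, the *shortlist* of $Y$ is
$$H(Y)=\big\{f(T):\ w_0|T\setminus Y|+w_1|Y\setminus T|<1\big\}\setminus Y .$$
A *shortlist reduction* gives weight $w_1$ to the labels in $Y$, weight 1 to those in $H(Y)$, and weight $w_0$ to the rest. It is always sound: if a set of mistakes causes an error, then either it already has weight at least 1 under $w_0,w_1$, or the winner is a false positive on the shortlist. To cover $T=\emptyset$ we require $kw_1\ge1$.

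## The Record Reduction

The decoder walks through the labels in order, rising slowly at each label and falling by one after each "yes." It predicts the "yes" at which the walk is highest. For a slope $\lambda>0$, define
$$W_T(y)=\lambda y-|T\cap\{1,\dots,y-1\}| .$$

```
1 Record-Test (nonempty set T of "yes" answers)

Let K be the largest power of two with K ≤ |T|, and set λ = K/(2n).
Output the smallest y in T that maximizes W_T(y) over T.
```

A false positive lowers the walk at every later label. It therefore cannot help a label overtake an earlier correct one.

**Theorem 1.** *(Record error efficiency) Let $f$ be Record-Test, let $|Y|=k$, and let $0<a\le k$. At most $6an/k$ labels outside $Y$ are winners of sets $T\supseteq Y$ with $|T\setminus Y|\le a$. Consequently, the shortlist reduction with $w_1=1$ and $w_0=\min\{1,\sqrt{6/k}\}$ has efficiency at most $k+5n/\sqrt k$ at every $k$.*

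*Proof.* Fix $K$, and consider only the sets $T$ for which the decoder uses this value. Let $m=\max_{y'\in Y}W_Y(y')$, and suppose that $y=f(T)\notin Y$.

Some correct label comes after $y$. Otherwise $W_T(y)\le K/2-k\le0$, while $W_T(\min T)>0$. The first correct label $y^+$ after $y$ satisfies
$$W_Y(y^+)\ge W_Y(y)+\lambda.\tag{2}$$

If $y'\in Y$ precedes $y$, then $W_T(y)>W_T(y')$. Removing false positives can only increase this difference, so
$$W_Y(y)>W_Y(y').\tag{3}$$
If $y'\in Y$ follows $y$, then $W_T(y)\ge W_T(y')$, and hence $W_Y(y)\ge W_Y(y')-a$. Thus $W_Y(y)\in[m-a,\,m-\lambda]$.

Now take two incorrect winners $y_1<y_2$, possibly of different sets. We claim that $W_Y(y_2)\ge W_Y(y_1)+\lambda$. This is immediate if no correct label lies between them. Otherwise apply (2) to $y_1$, and apply (3) to $y_2$ with $y'=y_1^+$.

It follows that there are at most $a/\lambda=2an/K$ incorrect winners for this $K$. Since $k\le|T|\le2k$, the only possible values of $K$ are $K_0$ and $2K_0$ for some $K_0>k/2$. The total is at most $3an/K_0\le6an/k$.

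For $k\ge6$, take $a=\sqrt{k/6}$. The cost is at most $k+n/a+6an/k\le k+5n/\sqrt k$. For $k<6$ the cost is $n$, which also satisfies the bound. ∎

The lower bounds use the following counting argument.

**Lemma 1.** *Let $1\le r\le k\le n/2$. Assign to each $k$-set $Y$ a set $H(Y)\subseteq[n]\setminus Y$. Suppose every $(k+r)$-set $T$ has a $k$-subset $Y$ with $T\setminus Y\subseteq H(Y)$. Then some $Y$ has $|H(Y)|\ge rn/(4ek)$.*

*Proof.* Let $N=\max_Y|H(Y)|$. The hypothesis gives $\binom n{k+r}\le\binom nk\binom Nr$. Since $\binom n{k+r}\binom{k+r}r=\binom nk\binom{n-k}r$,
$$\Big(\frac N{n-k}\Big)^r\ \ge\ \frac{\binom Nr}{\binom{n-k}r}\ \ge\ \binom{k+r}r^{-1}\ \ge\ \Big(\frac r{e(k+r)}\Big)^r .$$
Now use $n-k\ge n/2$ and $k+r\le2k$. ∎

**Theorem 2.** *(False positive lower bound) Let $1\le a\le k\le n/2$ be integers. For every decoder there is a $k$-set on which at most $a$ false positives can elect any of $an/(4ek)$ or more incorrect labels. Every shortlist reduction has efficiency at least $n/(11\sqrt k)$ at $k$.*

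*Proof.* Given a $(k+a)$-set, delete the current winner $a$ times, and call the remaining set $Y$. Each deleted label wins after adding at most $a$ false positives to $Y$. Lemma 1 gives the first claim.

For the second, take $a=\lceil\sqrt k\,\rceil$. If $w_0\ge1/a$, the cost is at least $(n-k)/a\ge n/(4\sqrt k)$. Otherwise some shortlist has at least $n/(4e\sqrt k)$ labels. ∎

For $n\ge8$ and $k\le n^{2/3}$, the best efficiency of a shortlist reduction is therefore $\Theta(n/\sqrt k)$.

## False Negatives

The record reduction spends $k$ to rule out false negatives. For large $k$ we would like to spend less and tolerate some of them. The next lemma shows why this is expensive: it replaces the $a$ deleted labels in the last proof by about $ab/\log n$.

Put $L=\ln(2n)$.

**Lemma 2.** *(Product lemma) Let $192L\le b\le a$, suppose $m=ab/(1536L)$ is at most $k$, and put $r=\lfloor m+a/4\rfloor$. For every decoder $f$, every $(k+r)$-set $T$ has a $k$-subset $Y$ with the following property. Each $y\in T\setminus Y$ is the winner of some $T'$ with*
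$$\frac{|T'\setminus Y|}a+\frac{|Y\setminus T'|}b\le1 .$$

*Proof.* We describe subsets of $T$ by their complements. For $Z,Z'\subseteq T$, put
$$\delta(Z,Z')=\frac{|Z\setminus Z'|}a+\frac{|Z'\setminus Z|}b,\qquad A_y=\{Z'\subsetneq T:\ f(T\setminus Z')=y\}.$$
For $p\in[0,1]^T$, let $\mu_p$ be the law of a set that contains each $j$ independently with probability $p_j$.

*A fixed point.* Let $P=\{p\in[0,1]^T:\sum_jp_j=m\}$ and $q_y(p)=\mu_p(A_y)$. By Kakutani's theorem, some $p\in P$ maximizes $\sum_yp'_yq_y(p)$ over $p'\in P$. Fix this $p$.

Since $|T|\ge2m$, Markov's inequality gives $\sum_yq_y\ge1/2$. So some $y^*$ has $q_{y^*}\ge1/(2n)$. No member of $A_{y^*}$ contains $y^*$, so $p_{y^*}<1$. Moving mass to $y^*$ cannot increase the objective, and therefore
$$p_y>0\quad\Longrightarrow\quad\mu_p(A_y)\ge\frac1{2n}.\tag{4}$$

*A shifted measure.* Put $\eta=64L/b\le1/3$, so that $\eta m=a/24$. Let $p_j^+=\min\{1,(1+3\eta)p_j\}$. For $y$ with $p_y>0$, define
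$$B_y=\{Z:\ \delta(Z,Z')>1/2\text{ for all }Z'\in A_y\}.$$
We claim that $\mu_{p^+}(B_y)<1/(2n)$.

Let $\mathrm{kl}$ denote binary relative entropy. We first note that
$$|u-s|\le\eta s+\frac4\eta\,\mathrm{kl}(u\|s)\qquad(u,s\in[0,1]).\tag{5}$$
Indeed, if $|u-s|>\eta s$, then $\max\{u,s\}\le2|u-s|/\eta$. So $\mathrm{kl}(u\|s)\ge(u-s)^2/(2\max\{u,s\})\ge\eta|u-s|/4$.

Suppose the claim fails. Draw $Z'\sim\mu_p(\cdot\mid A_y)$ and $Z\sim\mu_{p^+}(\cdot\mid B_y)$ one coordinate at a time. Let $u_j$ be the probability that $j\in Z'$ given the earlier coordinates of $Z'$, and let $v_j$ be the analogous probability for $Z$. Decide both memberships with the same fresh uniform variable. Put
$$\theta_j=\frac4\eta\big(\mathrm{kl}(u_j\|p_j)+\mathrm{kl}(v_j\|p_j^+)\big).$$
The chain rule and (4) give $\sum_jE\theta_j\le8L/\eta=b/8$.

If $p_j^+=1$, then $v_j=1\ge u_j$. Otherwise (5) and the inequality $(1-\eta)(1+3\eta)\ge1+\eta$ give $u_j-v_j\le\theta_j$. In both cases (5) also gives
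$$v_j-u_j\le(1+\eta)p_j^+-(1-\eta)p_j+\theta_j\le6\eta p_j+\theta_j .$$
Hence $E|Z'\setminus Z|\le b/8$ and $E|Z\setminus Z'|\le a/4+b/8$. So $E\,\delta(Z,Z')\le1/2$. This contradicts the definition of $B_y$ and proves the claim.

*Choosing $Y$.* Draw $Z\sim\mu_{p^+}$. With probability greater than $1/2$, it lies in none of the sets $B_y$. Its size has mean in $[m,m+a/8]$ and variance at most $2m$. By Chebyshev's inequality, with probability at least $1/2$ its size is within $2\sqrt m\le a/16$ of the mean.

Fix $Z$ with both properties. Then $0\le r-|Z|<a/2$. Every $y\in Z$ has $p_y>0$, so it has some $Z'\in A_y$ with $\delta(Z,Z')\le1/2$.

Starting from $T\setminus Z$, delete the current winner $r-|Z|$ times, and call the result $Y$. For each $y\in Z$, this adds fewer than $a/2$ false positives to its witness $T\setminus Z'$ and no false negatives. Each newly deleted label wins after fewer than $a/2$ false positives. ∎

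When $r\le k\le n/2$, Lemmas 1 and 2 give a $k$-set on which these budgets can elect $\Omega\big(abn/(k\log n)\big)$ incorrect labels.

**Theorem 3.** *(Two-sided lower bound) For every $1\le k\le n/2$, every shortlist reduction has efficiency $\Omega\big((n^2/\log n)^{1/3}\big)$ at $k$.*

*Proof.* Let $C$ be the efficiency. Then $w_0\le2C/n$ and $w_1\le C/k$, and Theorem 2 gives $C\ge n/(11\sqrt k)$. Put
$$a=\frac n{4C},\qquad b=\frac k{2C}\le a .$$

If $b<192L$, then $k<384CL$. Combined with $C^2\ge n^2/(121k)$, this gives $C^3=\Omega(n^2/L)$.

Otherwise, note that $a<3\sqrt k$. So $m\le a^2/1536\le k/170$ and $m\le r\le k$, and both lemmas apply. The mistakes allowed in Lemma 2 have total weight at most $1/2$ under $w_0,w_1$, so the labels they elect are on the shortlist. By Lemma 1,
$$C\ \ge\ \frac{mn}{4ek}\ =\ \Omega\Big(\frac{n^2}{C^2L}\Big).$$
Again $C^3=\Omega(n^2/L)$. ∎

## Deterministic Voting

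We now allow each label an integer score, such as its number of votes in an ensemble. A rule $g:\mathbb Z^n\to[n]$ is *$\Delta$-accurate* if $z_{g(z)}\ge\max_yz_y-\Delta$ for all $z$. Its *spread* at radius $\gamma$ is
$$\kappa(g,\gamma)=\max_z\ \big|\{g(z'):z'\in\mathbb Z^n,\ \|z'-z\|_1\le\gamma\}\big| .$$
Exact plurality has spread $n$ at radius 1. Allowing an error $\Delta$ helps, but there is a limit that does not depend on $\Delta$.

**Theorem 4.** *(Square law, lower bound) If $g$ is $\Delta$-accurate for some finite $\Delta$, then $\kappa(g,\gamma)\ge M$ for every integer $M\le n$ with $2M\ln(2M)\le\gamma^2$.*

*Proof.* Let $P=\{p\in\mathbb R_{\ge0}^M:\sum_yp_y=M(\Delta+2)\}$. Given $p\in P$, round each coordinate independently and without bias to an adjacent integer. Append zeros to get $z\in\mathbb Z^n$, and let $q_y(p)=\Pr[g(z)=y]$. This is continuous in $p$.

The largest score exceeds $\Delta$, so the winner has a positive score. Thus $\sum_{y\le M}q_y=1$, and $q_y=0$ whenever $p_y=0$.

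By Kakutani's theorem, some $p$ minimizes $\sum_yp'_yq_y(p)$ over $p'\in P$. Every $y$ with $p_y>0$ then attains $\min_{y'\le M}q_{y'}$. This includes a label with $q_y\ge1/M$, so $q_y\ge1/M$ for all $y\le M$.

The $\ell_1$ distance $d_y$ from $z$ to $g^{-1}(y)$ is a 1-Lipschitz function of $M$ independent bits. It vanishes with probability at least $1/M$. McDiarmid's inequality (McDiarmid 1989) says that it deviates from its mean by $t$ in a given direction with probability at most $e^{-2t^2/M}$. The lower tail gives $Ed_y\le\sqrt{(M\ln M)/2}$. The upper tail then gives
$$\Pr\big[d_y>\sqrt{2M\ln(2M)}\,\big]\le\frac1{2M}.$$
So some $z$ has $d_y\le\gamma$ for all $y\le M$. ∎

**Theorem 5.** *(Square law, upper bound) There is a nondecreasing function $Q(n)=2^{O(\sqrt{\log n}\,\log\log n)}$ with the following property. For every $n$ and every integer $\gamma\ge1$, some deterministic rule $g$ is $\gamma Q(n)$-accurate and has $\kappa(g,\gamma)\le\gamma^2Q(n)$.*

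Exact plurality suffices if $n\le2$ or $\gamma>n$, so assume $n\ge3$ and $\gamma\le n$.

**The Construction** Place the labels at the leaves of a binary tree of depth $\ell=\lceil\log_2n\rceil$ in which every internal node has two children. For each non-root node $u$, let $m_u(z)$ be the largest score below $u$. Changing one score by 1 changes at most $\ell$ of these integers, each by at most 1. Hence
$$\|m(z)-m(z')\|_1\le\ell\,\|z-z'\|_1.\tag{6}$$

Set
$$\tau=\lceil\sqrt\ell\,\rceil,\qquad\Gamma=\gamma\ell\,2^{2\tau+5},\qquad d=\lceil6\Gamma^2\ln(2n)\rceil .$$
Assign to each non-root node a vector $s_u\in\{-1,1\}^d$ such that
$$|\langle s_u,s_v\rangle|\le d/\Gamma\qquad(u\ne v).\tag{7}$$
There are fewer than $2n$ nodes. By Hoeffding's inequality, random vectors satisfy (7) with probability at least $1-1/(2n)$.

Define the *sketch* of $z$, and the estimate of $m_u$ that it provides, by
$$\sigma(z)=\sum_vm_v(z)\,s_v\in\mathbb Z^d,\qquad\xi_u(z)=\frac{\langle s_u,\sigma(z)\rangle}d .$$
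The estimate $\xi_u$ may be very poor. We use it only to split $m_u$ into two parts, which we round separately. Given offsets $\alpha_u,\beta_u\in[0,1)$, put
$$p_u=\frac{\xi_u}\Gamma+\alpha_u,\qquad q_u=m_u-\xi_u+\beta_u,\qquad\hat m_u=\Gamma\lfloor p_u\rfloor+\lfloor q_u\rfloor .$$
The vectors and offsets are chosen once and are known to the adversary.

```
2 Sketch-Vote (integer scores z)

Compute the rounded value m̂(u) of every non-root node u.
Start at the root.
while the current node is not a leaf do
    Move to the child with the larger rounded value (left if equal).
end while
Output the label of the leaf.
```

*Proof of Theorem 5.* We prove accuracy, then show that ties depend only on the sketch, and finally count the labels that ties make reachable.

*Accuracy.* Each rounding has error less than 1, so $|\hat m_u-m_u|<\Gamma+1$. Each step down the tree loses at most $2(\Gamma+1)$ from the largest available score. The rule is therefore $2\ell(\Gamma+1)$-accurate, and $2\ell(\Gamma+1)=\gamma\,2^{O(\sqrt{\log n})}$.

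*Both parts change slowly.* As a function of the vector $m$, the quantity $p_u$ is affine with coefficients of absolute value at most $1/\Gamma$. The same holds for $q_u$. The coefficient of $m_u$ cancels because $\langle s_u,s_u\rangle=d$, and (7) bounds the others. By (6), if $\|z'-z\|_1\le\gamma$, then $p_u$ and $q_u$ each change by at most
$$\rho=\gamma\ell/\Gamma=2^{-2\tau-5}.$$

Call $u$ *tied* at $z$ if $p_u(z)$ or $q_u(z)$ is within $\rho$ of an integer. If $u$ is not tied, then $\hat m_u$ is constant on the ball of radius $\gamma$ around $z$. Call an internal node *open* if one of its children is tied. At a node that is not open, all points of the ball take the same branch.

Call a node *reachable* if we can get to it from the root by taking either branch at open nodes, and the branch taken by $z$ at the other nodes. Every label elected in the ball is a reachable leaf.

*There are few patterns of ties.* Since $m_u$ is an integer,
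$$q_u\equiv-\xi_u+\beta_u\pmod1 .$$
So the fractional parts of all the $p_u$ and $q_u$ are determined by the sketch. In fact they are determined by $\sigma(z)$ modulo $d\Gamma$, since adding a multiple of $d\Gamma$ to a coordinate of the sketch changes each $\xi_u$ by a multiple of $\Gamma$. The number of these residues is at most $2^J$, where
$$J=\lceil d\log_2(d\Gamma)\rceil=\gamma^2\,2^{O(\sqrt{\log n})}.$$

Choose the offsets independently and uniformly. For a fixed residue, the internal nodes are open independently, each with probability at most $8\rho=2^{-2\tau-2}$.

For a set $R$ of $r\ge1$ internal nodes, let its *patch* consist of the internal nodes that lie between $0$ and $\tau-1$ levels below a member of $R$. The patch has fewer than $r2^\tau$ nodes. Put $t=2\tau r+J$. For a fixed residue, the probability that the patch has at least $t$ open nodes is at most
$$\binom{r2^\tau}t(8\rho)^t\ \le\ \Big(\frac{e\,r\,2^{-\tau-2}}t\Big)^t\ \le\ 2^{-\tau t}\ \le\ n^{-2r}\,2^{-J}.$$
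The last step uses $\tau^2\ge\log_2n$.

There are at most $2^J$ residues and at most $n^r$ sets of size $r$. Summing over these and over $r$ gives at most $1/(n-1)<1$. We can therefore fix offsets such that, for every $z$ and every $R$,
$$\text{the patch of }R\text{ has at most }2\tau|R|+J\text{ open nodes.}\tag{8}$$

*Counting reachable leaves.* Fix $z$. Cut the tree of reachable nodes at depth $i\tau$, and let $N_i$ be its number of leaves. Each reachable open node adds one leaf. Applying (8) to the reachable internal nodes at depth $i\tau$ gives
$$N_{i+1}\le N_i+2\tau N_i+J .$$
So $N_{i+1}+J\le(2\tau+1)(N_i+J)$. Since $N_0=1$ and $\tau^2\ge\ell$, the number of reachable leaves is at most
$$(2\tau+1)^\tau(J+1)=\gamma^2\,2^{O(\sqrt{\log n}\,\log\log n)}.\qquad∎$$

The proof shows that a single random choice of vectors and offsets works for all $z$ with probability at least $1-2/n$. Only $\lfloor d\Gamma\alpha_u\rfloor$ and $\lfloor d\Gamma\beta_u\rfloor$ affect the output, so the rule has a polynomial-size description and runs in polynomial time.

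## Composition with Voting

Counting the "yes" answers in groups of labels turns the voting rule into a decoder. The resulting reduction uses one weight for both kinds of mistakes, apart from the shortlist. It improves on Theorem 1 when $k$ is polynomially larger than $n^{4/5}$.

**Theorem 6.** *There is a shortlist reduction with $w_0=w_1$ whose efficiency is $O\big(Q(n)^2\,n/k^{1/4}\big)$ at every $k$. For $k=\lfloor n/2\rfloor$, the best efficiency of a shortlist reduction lies between $n^{2/3-o(1)}$ and $n^{3/4+o(1)}$.*

*Proof.* Write $Q=Q(n)$. For each power of two $K\le n$, put $\gamma_K=\lceil K^{1/4}\rceil$ and $M=\lceil K/(2\gamma_KQ)\rceil$. Split the labels into $M$ groups, each of size at most $2n/M\le4n\gamma_KQ/K$.

On a nonempty $T$, take the largest $K\le|T|$ and count the members of $T$ in each group. Choose a group by the rule of Theorem 5 for radius $\gamma_K$, and output the first member of $T$ in that group. Such a member exists: either $M=1$, or the largest count is at least $K/M>\gamma_KQ$.

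For $k<4$ give every label weight 1. For $k\ge4$ take $w_0=w_1=(4/k)^{1/4}$. A set of mistakes of weight less than 1 has fewer than $(k/4)^{1/4}\le k/2$ elements. The decoder then uses one of at most three values $K\in(k/4,3k/2)$, and the counts move by at most $\gamma_K$ in $\ell_1$.

For each such $K$, at most $\gamma_K^2Q$ groups can be chosen. They contain $O(\gamma_K^3Q^2n/K)=O(Q^2n/k^{1/4})$ labels. The remaining weights sum to $O(n/k^{1/4})$. The lower bound is Theorem 3. ∎

The square law also applies to rounding a whole vector. Call a partition of $\mathbb Z^n$ *bounded* if the diameters of its parts have a common finite bound.

**Theorem 7.** *(Lattice partitions) For every $n$ and every integer $\gamma\ge2$, the following hold.*

1. *In every bounded partition of $\mathbb Z^n$, some $\ell_1$ ball of radius $\gamma$ centered in $\mathbb Z^n$ meets $\Omega(\min\{n,\gamma^2/\log\gamma\})$ parts.*
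2. *There is a partition with parts of $\ell_\infty$ diameter $\gamma n^{1+o(1)}$ in which every such ball meets at most $\gamma^2n^{o(1)}$ parts.*

*Proof.* For the first claim, choose a representative of each part, and map every point to a largest coordinate of its representative. This rule is $\Delta$-accurate for some finite $\Delta$, so Theorem 4 applies.

For the second, let $g$ be the rule of Theorem 5 on the $n+1$ labels $0,\dots,n$. Let $\Delta$ be an integer bound on its error, and put $B=\Delta+\gamma+1$. Label $i$ stands for the grid whose walls, in every coordinate, lie at
$$G_i=2Bi+2B(n+1)\mathbb Z .$$
For $x\in\mathbb Z^n$, give this label the score
$$z_i(x)=\min\big\{B,\ \min_j\operatorname{dist}(x_j,G_i)\big\}.$$

Each coordinate of $x$ is at distance less than $B$ from at most one $G_i$. Hence some score equals $B$. Also, changing one coordinate by 1 changes at most one score, by at most 1.

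Assign $x$ to the part named by the grid $i=g(z(x))$ and by the box of that grid which contains $x$. By accuracy, $x$ is farther than $\gamma$ from every wall of that grid.

Consider the points of a ball of radius $\gamma$. Those that choose the same grid all lie in the same box as the center. The ball therefore meets at most $\kappa(g,\gamma)\le\gamma^2Q(n+1)$ parts. Each box has side $2B(n+1)=\gamma n^{1+o(1)}$. ∎

## Discussion

**Summary** A deterministic tie-breaking rule can benefit from having many correct labels, provided that the importance weights are chosen together with it. For $k\le n^{2/3}$, the best shortlist reduction has efficiency $\Theta(n/\sqrt k)$, compared with about $n/k$ for random tie-breaking. When mistakes of both kinds are allowed, the number of labels they can elect can be forced to grow like their product, up to a logarithm. For integer votes, the resulting square law is tight up to a factor $n^{o(1)}$.

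**Limitations** Theorems 1 and 6 give sound reductions, so (1) applies to every binary classifier and every distribution. The efficiency lower bounds in Theorems 2 and 3 apply only to shortlist reductions. We have not ruled out better deterministic reductions with arbitrary weights $w_Y(y)$.

For label sets with $k=\lfloor n/2\rfloor$, a gap remains between the exponents $2/3$ and $3/4$. It arises because Theorem 6 protects every label in each group that can be elected. Finally, all of our results concern worst-case error transformation, and we have not tested the reductions experimentally.
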